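# Accelerated gradient descent: The exact price of restarting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarts make accelerated gradient descent converge linearly under quadratic growth, but they can damage its classical bound $2LR^2/(k+1)^2$ on other convex functions. Moursi, Pavlovic and Vavasis showed that gradient restarts do no such damage in one dimension. We ask how much damage is unavoidable in general, and find that it is a factor of $49/36$. For every $C>49/36$ we give a restart rule that stays within $C$ times the classical bound, at every iteration and in every dimension. Under quadratic growth it needs $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations, without knowing the condition number $\kappa$. For $C<49/36$, every rule with the first property can be kept from restarting for $\kappa^{3/5-o(1)}$ iterations on a strongly convex function, even if it knows $\kappa$. The factor $1$ is already impossible in the plane.

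## 1. Introduction

Nesterov's accelerated gradient descent (AGD) [13] takes each gradient step from an extrapolated point, with a momentum coefficient that increases to one. This schedule gives the optimal order of convergence on smooth convex functions. On functions that grow quadratically away from their minimizers it builds up too much momentum, and the iterates oscillate. The usual remedy is to restart, that is, to begin the schedule again at the current iterate.

A restart is decided on incomplete information. The iterates may appear to circle a minimizer while a long, gentle slope still lies ahead, and then the restart costs time. Moursi, Pavlovic and Vavasis [10] proved that this never happens to the gradient restart of O'Donoghue and Candès [14] on the real line, provided that the newest iterate is kept. There the classical estimate survives, and it improves with each restart. They close by proposing a search for a test that would carry their argument to higher dimensions.

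We consider all possible tests at once. *How much of the classical bound must a restart rule give up in order to reach the accelerated linear rate?* Theorems 5 and 7 below show that the threshold is the factor $(7/6)^2=49/36$. Equivalently, restarting costs one sixth more iterations in the worst case.

Our standing assumption is that
$$f:\mathbb R^n\to\mathbb R\ \text{ is convex, }\ \nabla f\text{ is $L$-Lipschitz, and }\ S:=\operatorname{Argmin}f\neq\varnothing. \tag{1}$$
For a starting point $x_0$ we write
$$f^*:=\min f,\qquad d(x):=\operatorname{dist}(x,S),\qquad x^*:=P_S(x_0),\qquad R:=\|x_0-x^*\|.$$

## 2. Framework and Related Works

Let $T:=\operatorname{Id}-\frac1L\nabla f$. We use AGD with the standard parameters $t_k=(k+2)/2$. Set $y_0=x_0$ and $r=0$. For $k\ge1$, put $m:=k-r$ and
$$x_k:=T(y_{k-1}),\qquad z_k:=x_k+\tfrac{m-1}{2}(x_k-x_{k-1}),\qquad y_k:=x_k+\tfrac{m-1}{m+2}(x_k-x_{k-1}). \tag{2}$$
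To *restart at $k$* is to set $y_k:=x_k$ and $r:=k$ instead, as in [10]. The iterations between consecutive restarts form an *epoch*. We call $x_r$ its *anchor* and $m$ the *age*. With $\delta_k:=f(x_k)-f^*$, the classical bound for AGD without restarts is $\delta_k\le 2LR^2/(k+1)^2$.

In the facts, propositions and proofs we normalize $L=1$.

**Fact 1** (see [5, Theorem 10.16]). For all $u,y\in\mathbb R^n$,
$$2\big(f(Ty)-f(u)\big)\le\|y-u\|^2-\|Ty-u\|^2 .$$

The next two facts are standard. We include short proofs to fix the constants.

**Fact 2.** Index the iterates of an epoch with anchor $a$ by their age $m\ge1$. Then the following hold.

1. For $u\in S$, the quantity $V_m(u):=\frac{(m+1)^2}{2}\big(f(x_m)-f(u)\big)+\|z_m-u\|^2$ is nonincreasing and is at most $\|a-u\|^2$.
2. The point $x_m$ is the average of $z_1,\dots,z_m$ with weights proportional to $1,\dots,m$. Hence $\|x_m-u\|\le\|a-u\|$ for $u\in S$.
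3. $f(x_m)\le f(a)$.
4. For every $u\in\mathbb R^n$, we have $\delta_m\le(1+\frac1m)(f(u)-f^*)+2\|a-u\|^2/m^2$.

*Proof.* For any $u\in\mathbb R^n$, Fact 1 gives $V_1(u)\le\|a-u\|^2$. Applied to the points $(mx_m+2u)/(m+2)$ and $y_m$, and combined with convexity, it gives $V_{m+1}(u)\le V_m(u)+\frac12(f(u)-f(x_m))$. This proves items 1 and 4. Item 2 follows from $m(m+1)x_m-(m-1)mx_{m-1}=2mz_m$. Fact 1 applied to $x_m$ and $y_m$ shows that $f(x_m)+\frac12\|x_m-x_{m-1}\|^2$ is nonincreasing and at most $f(a)$, which gives item 3. ∎

In particular, $\|x_k-x^*\|\le R$ for all $k$, whatever the restart times are.

**Fact 3.** Suppose that $|\partial_if(y_k)|\le\sigma$ for all $k$. During the $j\ge1$ iterations after an anchor, with or without further restarts, the $i$th coordinate moves by at most $\sigma c_j$, where $c_j:=(j^2+5j+2)/8$.

*Proof.* The absolute increments satisfy $v_1\le\sigma$ and $v_{j+1}\le\frac{j-1}{j+2}v_j+\sigma$. Thus $v_j\le\sigma(j+2)/4$ for $j\ge2$, and we sum these bounds. ∎

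### 2.1 Restarts

The function $f$ has *quadratic growth* if $f(x)-f^*\ge\frac\mu2d(x)^2$ for all $x$, where $0<\mu\le L$. We set $\kappa:=L/\mu$. If $\mu$ is known, restarting every $\Theta(\sqrt\kappa)$ iterations gives the optimal order of complexity [11]. For unknown $\mu$, one can search over schedules [16], estimate the growth adaptively [1, 6], or run several copies in parallel, as in the recent scheme of Wu and Grimmer [18]. Hinder and Lubin [9] obtain the optimal order under strong convexity by monitoring the displacement in an epoch divided by the square of its length. To our knowledge, none of these works determines what a restart rule must lose on the remaining convex functions.

Among the heuristic rules, the best known are the function and gradient tests of [14] and the speed test of [17]. Giselsson and Boyd [7] retain an $\mathcal O(1/k^2)$ rate for a variant that does not reset $t_k$. Bao, Chen, Li and Shen [3] prove linear convergence of gradient restart under strong convexity. Bao, Chen, Li and Sun [4] construct a strongly convex function in the plane on which the gradient test never fires. Those results concern particular tests, whereas our lower bounds apply to all of them.

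We use three earlier ideas. Test B below is a variant of the potential in [9]. Our lower bounds use a resisting oracle [12], smoothed by infimal convolution as in [8]. Our hard function is built from $|x|$, on which the continuous model of AGD is known to converge no faster than its worst-case order [2]. It resembles the separable example of [9] that is revisited in [10].

## 3. Contributions

A *restart rule* is any deterministic procedure that decides whether to restart at $k$. It may use $L$, the points $x_0,\dots,x_k,y_0,\dots,y_{k-1}$, and the values and gradients of $f$ at those points. A rule is **$C$-safe** if
$$\delta_k\le C\,\frac{2LR^2}{(k+1)^2}$$
for every $f$ satisfying (1), every $x_0$ and every $k$. It is **accelerating** if there are $M,c>0$ such that $d(x_k)\le Me^{-ck/\sqrt\kappa}R$ whenever $f$ has quadratic growth. Unless a dimension is named, both properties are required uniformly in $n$.

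Our rule is given in Algorithm 1. Test A detects that the iterates have settled. Test B certifies that the error is far below the classical bound.

> **Algorithm 1: AGD with certified restarts**
>
> **Input:** $x_0\in\mathbb R^n$ and $\eta\in(0,1/100]$.
>
> **Initialization:** $y_0=x_0$, $r=0$, $\lambda=1$.
>
> **General step:** For $k\ge1$, compute $m,x_k,z_k$ by (2). Set $D_k:=\|x_k-x_0\|$ and $\tau:=\min\{\lambda,\eta^2/k^2\}$.
>
> *Test A:* $m\ge\max\{(1-\eta)k,\eta^{-2}\}$, and every integer $j\in[k-\eta m,k]$ satisfies
> $$\|x_j-x_k\|\le\eta^3D_k\qquad\text{and}\qquad f(x_k)\le f(x_j)+\eta LD_k^2/m^2 .$$
>
> *Test B:* $\|z_k-x_r\|\le\tau m^2D_k/8$.
>
> If B holds, restart and set $\lambda:=\tau/2$. Otherwise, if A holds, restart and set $\lambda:=\eta^2/(2k^2)$. If neither holds, compute $y_k$ by (2).

Fact 2(1) controls $\frac12m^2\delta_m$. Once the iterates have settled, their kinetic energy is on average at least half of the objective gap, and the coefficient improves to $\frac34$.

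**Proposition 4.** If Test A holds at iteration $k$, then
$$\tfrac34k^2\delta_k+\|x_k-x^*\|^2\le(1+\mathcal O(\eta))R^2, \tag{3}$$
with an absolute implied constant.

*Proof.* See Appendix A. ∎

**Theorem 5 (above the threshold).** For all sufficiently small $\eta$, Algorithm 1 has the following properties in every dimension.

1. It is $\big(\frac{49}{36}+\mathcal O(\eta)\big)$-safe, with an absolute implied constant.
2. There is a constant $K_\eta$, depending only on $\eta$, such that under quadratic growth
$$d(x_k)\le 2^{\,K_\eta-k/(18\sqrt\kappa)}R\qquad\text{for all }k .$$

*Proof.* Item 2 is proved in Appendix B. For item 1, the first epoch is covered by the classical bound. For a later iteration $k$, let $r<k$ be the last restart and put $j:=k-r$.

Suppose that Test B held at $r$, ending an epoch with anchor $a$ and length $m$. Fact 2(1) with $u=P_S(a)$ gives
$$\tfrac12m^2\delta_r\le\|a-u\|^2-\|z_r-u\|^2\le2\|z_r-a\|\,d(a).$$
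Since $D_r\le2R$, it follows that
$$\delta_r\le\tau R\,d(a)\le\eta^2R^2/r^2. \tag{4}$$
By Fact 2, $r\sqrt{\delta_k}\le\eta R$ and $(j+1)\sqrt{\delta_k}\le\sqrt2R$. Adding these inequalities gives $\delta_k\le2(1+\eta)^2R^2/(k+1)^2$.

Suppose instead that Test A held at $r$. If $j\le1/\eta$, then $k+1\le(1+2\eta)r$, and the claim follows from $\delta_k\le\delta_r$ and (3). If $j>1/\eta$, let $\rho$ be the positive root of $\rho^2-j\rho=\frac32r^2$ and put $\theta:=j/\rho$. Then $1-\theta=3r^2/(2\rho^2)$. Fact 2(4) with $u=(1-\theta)x_r+\theta x^*$ gives
$$\delta_k\le(1+\eta)\frac{2}{\rho^2}\Big(\tfrac34r^2\delta_r+\|x_r-x^*\|^2\Big)\le(1+\mathcal O(\eta))\frac{2R^2}{\rho^2}.$$
Finally, $k+1\le(1+\eta)k$ and
$$\frac k\rho=1+\frac r\rho-\frac32\Big(\frac r\rho\Big)^2\le\frac76 .\qquad∎$$

**Remark.** The proof of item 1 uses only that A or B holds at each restart. Any heuristic, including the gradient test, therefore obtains the same bound in $\mathbb R^n$ if its restarts are accepted only at such iterations.

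We turn to the lower bound. The *Moreau envelope* of a convex function $\Phi$ is $x\mapsto\min_u\{\Phi(u)+\frac12\|u-x\|^2\}$. It is convex and $1$-smooth, it has the same minimizers and minimum value as $\Phi$, and its gradient step $T$ is the proximal map of $\Phi$.

Write $x=(w,\xi)\in\mathbb R^{n-1}\times\mathbb R$. Let $F:\mathbb R^{n-1}\to\mathbb R$ be convex, let $w_0\notin\operatorname{Argmin}F$, and let $\varepsilon\ge0$. Take for $f$ the envelope of $F(w)+\frac\varepsilon2\xi^2$, and start at $x_0=(w_0,0)$. The iterates remain in the hyperplane $\xi=0$, which we identify with $\mathbb R^{n-1}$. Define the nonincreasing function
$$e(A):=\min_u\Big\{F(u)+\frac{\|u-w_0\|^2}{2A}\Big\},\qquad A>0 .$$

**Proposition 6.** For each $C<49/36$ there are $\gamma\in(\frac32,2]$ and an integer $k_0\ge30$, depending only on $C$, with the following property. If $r\ge k_0$ and
$$F(Tx_k)\ge e(\gamma r^2/4)\qquad(0\le k\le r), \tag{5}$$
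then a $C$-safe rule does not restart at $r$.

*Proof.* Suppose that it does. We hide a slope below everything that the rule has seen. Let $\ell:=e(\gamma r^2/4)$, let $u$ attain this minimum, and put
$$h:=\ell-F(u)=\frac{2\|u-w_0\|^2}{\gamma r^2}>0,\qquad \sigma:=\sqrt{\frac{8h}{15r^2}} .$$
Let $\tilde f$ be the envelope of
$$\tilde F(w,\xi):=\max\{F(w),\ \ell-\sigma\xi,\ F(u)\}.$$

Every point $p$ observed up to iteration $r$ satisfies $F(Tp)\ge\ell$. This follows from (5), because $F(Ty_{k-1})=F(x_k)\ge F(Tx_k)$. Thus $\tilde F\ge F$ with equality at $Tp$, so $f$ and $\tilde f$ have the same value and gradient at $p$. The rule therefore restarts at $r$ on $\tilde f$ as well.

The minimum of $\tilde f$ is $F(u)$, and it is attained at $(u,h/\sigma)$. Moreover, $|\partial_\xi\tilde f|\le\sigma$ and $\tilde f\ge\ell-\sigma\xi-\sigma^2/2$. Fact 3 and safety at iteration $r+j$ give
$$h-\sigma^2\big(c_j+\tfrac12\big)\le\frac{2C}{(r+j+1)^2}\Big(\frac{\gamma r^2h}{2}+\frac{h^2}{\sigma^2}\Big).$$
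Taking $j=\lceil5r/2\rceil$ and dividing by $h$, we obtain
$$\frac7{12}\le C\,\frac{4\gamma+15}{49}+\mathcal O(1/r).$$
For $\gamma=\frac32$ and $r\to\infty$, this reads $C\ge49/36$. It is therefore false when $\gamma$ is close enough to $\frac32$ and $k_0$ is large enough. ∎

It remains to find a strongly convex function on which (5) persists far beyond $\sqrt\kappa$ iterations. We use a weighted $\ell_1$ norm plus a small quadratic. Its coordinates oscillate out of phase, so the objective never dips low enough to expose the hidden slope.

**Theorem 7 (below the threshold).** For each $C<49/36$ there are constants $k_0,\kappa_0,n_0$ with the following property. Let
$$\kappa\ge\kappa_0,\qquad n\ge n_0\log\kappa,\qquad N:=\lfloor\kappa^{3/5}/\log^2\kappa\rfloor .$$
For every rule that is $C$-safe in dimension $n$, there are an $L$-smooth, $(L/\kappa)$-strongly convex $f$ on $\mathbb R^n$ and a point $x_0\notin S$ such that:

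1. the rule does not restart at any $k\in[k_0,N]$;
2. $f(x_N)-f^*\ge LR^2/N^2$.

*Proof.* See Appendix C. ∎

The rule in Theorem 7 is chosen after $\kappa$, so knowing the condition number does not help it.

**Corollary 8.** The infimum of all $C$ for which a $C$-safe accelerating restart rule exists is $49/36$.

*Proof.* Theorem 5 covers every $C>49/36$. An accelerating rule has $\delta_N\le\frac L2M^2e^{-2cN/\sqrt\kappa}R^2$. If $C<49/36$, this contradicts Theorem 7 for large $\kappa$. ∎

Theorem 7 uses $\mathcal O(\log\kappa)$ coordinates. Two are enough to rule out the classical constant itself.

**Proposition 9.** In any fixed dimension $n\ge2$, no $1$-safe rule is accelerating.

*Proof.* See Appendix D. ∎

## 4. Conclusion

The cost-free restarts of [10] are special to the real line. Over all dimensions, an accelerating restart rule must inflate the classical bound by at least $49/36$, and any larger factor can be achieved.

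These statements concern deterministic restarts of (2). They do not constrain methods that change the momentum schedule or interleave several runs. Algorithm 1 is designed to locate the threshold, and our proof gives a very large constant $K_\eta$. We leave open whether $49/36$ itself is attained, what the threshold is in each fixed dimension, and whether the exponent $3/5$ can be raised to $1$.

## Appendix A

*Proof of Proposition 4.* Index the current epoch by age, and put
$$p_j:=\|x_j-x^*\|^2,\qquad v_j:=x_j-x_{j-1},\qquad \ell:=\lfloor\eta m/2\rfloor\ge\eta m/3 .$$
Let $m-2\ell<j<m$. Expanding $\|z_j-x^*\|^2$ in Fact 2(1) gives
$$\tfrac{(j+1)^2}{2}\delta_j+p_j+\tfrac{j-1}{2}(p_j-p_{j-1})+\tfrac{j^2-1}{4}\|v_j\|^2\le R^2. \tag{6}$$
With $\beta:=1-\frac3{j+2}$, Fact 1 gives
$$2\delta_{j+1}+p_{j+1}\le\|y_j-x^*\|^2=p_j+\beta(p_j-p_{j-1})+\beta(1+\beta)\|v_j\|^2 .$$
Hence
$$2\delta_{j+1}+(p_{j+1}-2p_j+p_{j-1})+\tfrac3{j+2}(p_j-p_{j-1})\le2\|v_j\|^2. \tag{7}$$
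Multiply (7) by $\rho:=(m-2\ell)^2/8\le(j^2-1)/8$ and add (6). With $b_j:=\frac{j-1}2+\frac{3\rho}{j+2}$, we obtain
$$\tfrac{(j+1)^2}{2}\delta_j+2\rho\delta_{j+1}+p_j+b_j(p_j-p_{j-1})+\rho(p_{j+1}-2p_j+p_{j-1})\le R^2. \tag{8}$$

For $m-2\ell\le j\le m$, Test A and $D_k\le2R$ imply
$$\delta_j\ge\delta_m-4\eta R^2/m^2,\qquad |p_j-p_m|\le4\eta^3R^2 .$$
Since $m^2\delta_m\le2R^2$, the first three terms of (8) sum to at least $\frac34m^2\delta_m+p_m-\mathcal O(\eta)R^2$.

Now average (8) with the weights $\pi_j:=(\ell-|j-m+\ell|)/\ell^2$, which sum to one. The second differences contribute
$$\rho\,(p_m-2p_{m-\ell}+p_{m-2\ell})/\ell^2=\mathcal O(\eta)R^2 .$$
The sequence $\pi_jb_j$ vanishes at $j=m-2\ell$ and $j=m$, and its total variation is $\mathcal O(m/\ell)=\mathcal O(1/\eta)$. Summation by parts against $p_j-p_m$ shows that the first differences contribute $\mathcal O(\eta^2)R^2$. Thus $\frac34m^2\delta_m+p_m\le(1+\mathcal O(\eta))R^2$. Since $k\le m/(1-\eta)$, inequality (3) follows. ∎

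## Appendix B

*Proof of Theorem 5(2).* Assume that $R>0$, and take $\eta$ so small that the rule is $2$-safe. Quadratic growth then gives
$$d(x_k)\le3\sqrt\kappa R/k. \tag{9}$$
Put $K:=\lceil\eta^{-5}\sqrt\kappa\rceil$. For $k\ge K$ we have $d(x_k)\le3\eta^5R$ and $D_k\ge R/2$.

**Step 1: a restart occurs at some $r_0$ with $K\le r_0=\mathcal O_\eta(\sqrt\kappa)$.**
Let $m_1:=\lceil K/\eta\rceil$, $G:=4^9$ and $J:=\lceil\eta^{-10}\rceil$. Suppose that there is no restart in $[K,K+G^Jm_1]$. Index the epoch in progress by age. It began before iteration $K$, so every age $m\in[m_1,G^Jm_1]$ meets the first requirement of Test A.

By Fact 2(2), for $u\in S$ the average of $V_1(u),\dots,V_m(u)$ with weights proportional to $1,\dots,m$ equals $W_m+\|x_m-u\|^2$, where $W_m\in[0,R^2]$ does not depend on $u$. This average is nonincreasing in $m$. For $i\le j$, the choice $u=P_S(x_i)$ yields
$$W_j\le W_i+d(x_i)^2,\qquad \|x_j-x_i\|^2\le2(W_i-W_j)+4d(x_i)^2. \tag{10}$$
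By telescoping, some $i\in\{m_1,Gm_1,\dots,G^{J-1}m_1\}$ satisfies $W_i-W_{Gi}\le\eta^{10}R^2$. For $j\in[i,Gi]$, the first inequality in (10), applied to $j$ and $Gi$, gives $W_i-W_j\le10\eta^{10}R^2$. The second then gives $\|x_j-x_i\|^2\le56\eta^{10}R^2$. The iterates of this block therefore have diameter at most $15\eta^5R\le\eta^3R/2$.

Consequently, whenever $[(1-\eta)m,m]\subseteq[i,Gi]$, Test A must fail at age $m$ through its condition on function values. Some $j\in[(1-\eta)m,m]$ then satisfies
$$\delta_j<\delta_m-\frac{\eta R^2}{4(Gi)^2}.$$
Start at $m=Gi$ and repeat this descent $\lceil8/\eta\rceil$ times. All the windows remain in the block, because $(1-\eta)^{\lceil8/\eta\rceil}\ge4^{-9}$. Since $\delta_{Gi}\le2R^2/(Gi)^2$, we reach a negative gap, which is impossible.

**Step 2: the threshold controls the distance.**
Just after a restart at $r$ we have $\lambda\le\eta^2/(2r^2)$. Put $q:=d(x_r)/(\kappa\lambda R)$. There are two kinds of restart.

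If the restart sets $\lambda=\eta^2/(2r^2)$, as the first one does, then (9) gives $q\le6r/(\eta^2\sqrt\kappa)$.

Otherwise Test B held with $\tau=\lambda_{\rm old}$, and $\lambda=\lambda_{\rm old}/2$. By (4) and quadratic growth, $d(x_r)^2\le2q_{\rm old}(\kappa\lambda_{\rm old}R)^2$. That is,
$$q\le\sqrt{8q_{\rm old}}. \tag{11}$$

By induction, $q\le\max\{8,\,6r/(\eta^2\sqrt\kappa)\}$ after every restart. At $r_0$ we obtain
$$q\le Q:=\frac{6r_0}{\eta^2\sqrt\kappa},\qquad 8\le Q=\mathcal O_\eta(1).$$

**Step 3: every later epoch halves $\lambda$.**
Consider an epoch that starts at $r\ge r_0$ with $q\le Q$. While its age is at most $r/3$, Test A fails and $\tau=\lambda$. Fact 2(1) gives $\|z_k-x_r\|\le2d(x_r)$, so Test B holds as soon as $m^2\ge32q\kappa$. Since $r_0\ge K$, we have $\sqrt{32Q\kappa}+1\le r_0/3$. The epoch therefore ends within $\sqrt{32q\kappa}+1$ iterations, it halves $\lambda$, and (11) applies. In particular, $q\le Q$ persists.

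Let $r_0<r_1<\cdots$ be the restarts from $r_0$ onward. By (11), $q\le9$ after $\mathcal O_\eta(1)$ epochs. From then on each epoch has length at most $\sqrt{288\kappa}+1\le18\sqrt\kappa$. Hence
$$r_p\le\big(18p+\mathcal O_\eta(1)\big)\sqrt\kappa,\qquad d(x_{r_p})\le Q\kappa\,\frac{2^{-p}\eta^2}{2r_0^2}R\le2^{-p}R .$$
By Fact 2(2), $d(x_k)\le d(x_{r_p})$ for $k\ge r_p$, and $d(x_k)\le R$ for all $k$. The claim follows. ∎

## Appendix C

*Proof of Theorem 7.* Take $\gamma$ and $k_0$ from Proposition 6, and set
$$\theta:=\frac{\gamma-3/2}{600},\qquad \varepsilon:=\frac1{\kappa-1},\qquad s:=\varepsilon\log^2\kappa,\qquad \nu:=n-1 .$$
Implied constants depend only on $C$. All $o(1)$ terms are uniform as $\kappa\to\infty$. Note that
$$sN^2\to\infty,\qquad sN\le s^2N^3\le s^3N^5=o(1),\qquad (\varepsilon/s)\log\kappa=o(1). \tag{12}$$
We use the setting of Proposition 6 with
$$F(w)=\sum_{i=1}^\nu s_i|w^{(i)}|+\frac\varepsilon2\|w\|^2,\qquad w_0=(1,\dots,1),\qquad s_i\in[\theta s/2,2s].$$
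Then $f$ is $1$-smooth and $(1/\kappa)$-strongly convex, $f^*=0$, and $R^2=\nu$. Let $\psi$ be the $2$-periodic function with $\psi(u)=u-u^2/2$ on $[0,2]$.

**Step 1: one coordinate.**
Let $a\in[\theta s/2,2s]$. Run AGD without restarts on the envelope of $a|w|+\frac\varepsilon2w^2$, from a scalar $w_0\in[\frac12,1]$. Put $B_m:=m(m+1)/4$ and $X_m:=B_mw_m$. We claim that there is $\alpha=w_0+o(1)$, continuous in $(a,w_0)$, such that
$$a|X_m|=\alpha^2\psi\Big(\frac{am^2}{4\alpha}\Big)+o(1)\qquad(1\le m\le N). \tag{13}$$

The proximal step gives $g_m:=y_{m-1}-w_m=a\varsigma_m+\varepsilon w_m$, where $\varsigma_m$ is a subgradient of $|\cdot|$ at $w_m$. With $z_0:=w_0$, iteration (2) becomes
$$z_m=z_{m-1}-\tfrac{m+1}2g_m,\qquad X_m=X_{m-1}+\tfrac m2z_m. \tag{14}$$
Fact 2 gives $|z_m|,|w_m|\le1$, so $g_m=\mathcal O(s)$. The envelope is at least $a|w|-a^2/2$. The classical bound and $sN=o(1)$ therefore give $|w_m|=\mathcal O(1/(1+sm^2))$.

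Define the energy $E_m:=\frac12z_m^2+a|X_m|+\frac\varepsilon2B_mw_m^2$. Substituting (14), we find
$$\begin{aligned}E_{m-1}-E_m={}&\tfrac12g_mz_m+\tfrac{(m+1)^2}8g_m^2+\tfrac{\varepsilon m}4w_m^2\\&+\tfrac\varepsilon2B_{m-1}(w_m-w_{m-1})^2+a\big(|X_{m-1}|-\varsigma_mX_{m-1}\big).\end{aligned}$$
The fourth term is $\mathcal O(\varepsilon)$, because $\frac{m-1}2|w_m-w_{m-1}|=|z_m-w_m|\le2$. Call $m$ a *crossing* if $X_{m-1}X_m\le0$. The last term vanishes except at crossings, where $|X_{m-1}|,|X_m|\le m/2$. Hence
$$|E_m-E_{m-1}|=\mathcal O\Big(s+s^2m^2+\frac{\varepsilon m}{(1+sm^2)^2}+sm\,\mathbf 1_{\{m\text{ is a crossing}\}}\Big). \tag{15}$$

We next count the crossings. We have $E_0\ge\frac18$. Suppose that $E_j\ge\frac1{10}$ for all $j\le m$, where $m<N$. At a crossing $j\le m$ we then have $z_j^2=2E_j-o(1)$, so $|z_j|\ge\frac13$. A strictly monotone stretch of $X$ contains at most two crossings. Between the first and third of any three crossings, $z$ must therefore vanish or change sign, and so vary by at least $\frac13$. The total variation of $z$ up to time $m$ is $\mathcal O(sm^2)$. Thus there are $\mathcal O(1+sm^2)$ crossings up to time $m+1$. Summing (15) gives
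$$|E_{m+1}-E_0|=\mathcal O(\varepsilon/s+s^2N^3)=o(1).$$
By induction, this estimate and the count hold up to time $N$.

Set $\alpha:=\sqrt{2E_N}$. It is continuous in $(a,w_0)$ and equals $w_0+o(1)$. Summing (15) from $m+1$ to $N$ gives
$$\tfrac12z_m^2+a|X_m|=\tfrac12\alpha^2+\mathcal O(\Delta_m),\qquad \Delta_m:=\frac{\varepsilon/s}{1+sm^2}+s^2N^3. \tag{16}$$

To follow the phase, put $\phi_m:=z_m$ if $X_m\ge0$, and $\phi_m:=-z_m$ otherwise. Away from crossings, (14) gives
$$\phi_m=\phi_{m-1}-\tfrac{m+1}2\big(a+\varepsilon|w_m|\big).$$
At a crossing, (16) shows that $|\phi_{m-1}|$ and $|\phi_m|$ both equal $\alpha+\mathcal O(\Delta_m)$. Since $am=\mathcal O(\Delta_m)$ and $\alpha\equiv-\alpha$ modulo $2\alpha$, at a crossing we have
$$\phi_m\equiv\phi_{m-1}-\tfrac{m+1}2a+\mathcal O(\Delta_m)\pmod{2\alpha}.$$
Group the indices according to the dyadic size of $1+sm^2$. The crossing count and (12) give
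$$\sum_{m\le N}\varepsilon m|w_m|+\sum_{\text{crossings }m\le N}\Delta_m=\mathcal O\Big(\frac\varepsilon s\log\kappa+s^3N^5\Big)=o(1).$$
Therefore $\phi_m\equiv\alpha-am^2/4+o(1)\pmod{2\alpha}$. By (16), $|\phi_m|\le\alpha+o(1)$ and
$$a|X_m|=\tfrac12(\alpha^2-\phi_m^2)+o(1)=\alpha^2\psi(1-\phi_m/\alpha)+o(1).$$
Since $\psi$ is Lipschitz and $2$-periodic, (13) follows.

**Step 2: restarts before $k_0$.**
During the first $k_0$ iterations, every observed point has $w$-coordinates $1-\mathcal O(s)$. In this region $f$ is a quadratic with Hessian $\operatorname{Id}/\kappa$. Put $b:=\|\nabla f(x_0)\|$. For a suitable orthogonal matrix $U$, the function
$$x\mapsto b^{-2}\big(f(x_0+bUx)-f(x_0)\big)$$
agrees on the corresponding region with $x^{(1)}+\|x\|^2/(2\kappa)$, which does not depend on the slopes $s_i$.

We present this copy of $f$ to the rule, starting at the origin, and we transform the function $\tilde f$ of Proposition 6 in the same way. The transformation commutes with (2) and preserves all the inequalities in question. We may thus keep the original coordinates and assume that the restart times before $k_0$ are independent of the slopes.

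Let $r_0$ be the last of these times, or $0$ if there is none. Coordinate $i$ of $x_{r_0}$ is a continuous function $w^\circ(s_i)=1-\mathcal O(s)$ of $s_i$ alone. The frequency $a/\alpha(a,w^\circ(a))=a(1+o(1))$ is continuous in $a$, so it takes every value in $[\theta s,s]$.

Given any $\omega_1,\dots,\omega_\nu\in[\theta s,s]$, we can therefore choose slopes $s_i=\omega_i(1+o(1))$ with exactly these frequencies. For $k=r_0+m\le N$ with $m\ge1$, up to and including the next restart, (13) gives
$$B_mF(x_k)\ge\sum_{i=1}^\nu\psi(\omega_im^2/4)-o(\nu). \tag{17}$$

**Step 3: the frequencies.**
Let $H_\gamma(u):=\int_0^u(1-\gamma v)_+\,dv$. We first show that
$$\int_0^Y(\psi-H_{3/2})\,du\ge0\qquad(Y\ge0). \tag{18}$$
On $[0,\frac23]$ the integrand is $u^2/4$. For $Y\ge\frac23$ the integral equals $\frac2{27}+\int_0^Y(\psi-\frac13)\,du$. The last integral is $2$-periodic in $Y$ and equals $-Y(Y-1)(Y-2)/6$ on $[0,2]$. Its minimum is $-1/(9\sqrt3)>-2/27$, which proves (18).

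The function $H_{3/2}-H_\gamma$ is nondecreasing, and it equals $(\gamma-\frac32)u^2/2$ on $[0,\frac15]$. Its mean over $[0,Y]$ is therefore at least $4\theta$ when $Y\ge\frac15$. By (18), the same is true of $\psi-H_\gamma$. Since $|\psi-H_\gamma|\le1$, the mean of $\psi-H_\gamma$ over $[\theta Y,Y]$ is at least $3\theta$.

Draw the $\omega_i$ independently and uniformly from $[\theta s,s]$. For each $m$ with $sm^2/4\ge\frac15$, Hoeffding's inequality shows that
$$\sum_{i=1}^\nu(\psi-H_\gamma)(\omega_im^2/4)\ge2\theta\nu \tag{19}$$
fails with probability at most $e^{-\nu\theta^2/2}$. Choose $n_0$ so that $\nu\ge2\theta^{-2}\log\kappa$. Since $N<\kappa$, some choice of frequencies satisfies (19) for all such $m\le N$. Fix this choice and the corresponding slopes.

**Step 4: no restart is safe.**
We show that, for $k\le N$ up to and including the first restart in $[k_0,N]$, if there is one,
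$$F(Tx_k)\ge e(\gamma\bar k^2/4),\qquad \bar k:=\max\{k,k_0\}. \tag{20}$$

Suppose first that $k\le s^{-1/2}$. Let $g:=\nabla F(w_0)$, whose entries are $s_i+\varepsilon\le2s$. All coordinates of the iterates lie in $[-1,1]$, so these entries bound the partial derivatives used by the algorithm. The point $Tx_k$ is the iterate that would follow a restart at $k$. Convexity and Fact 3 give
$$F(Tx_k)\ge F(w_0)-c_{k+1}\|g\|^2\ge F(w_0)-\tfrac16\bar k^2\|g\|^2,$$
where we used $k_0\ge30$. For $A:=\gamma\bar k^2/4\le1/(2s)$, the trial point $w_0-Ag$ has nonnegative coordinates. It gives
$$e(A)\le F(w_0)-\tfrac A2(1-\varepsilon A)\|g\|^2\le F(w_0)-\big(\tfrac3{16}-o(1)\big)\bar k^2\|g\|^2 .$$
Since $\frac3{16}>\frac16$, inequality (20) follows.

Suppose now that $k>s^{-1/2}$. Put $A:=k^2/4$ and $m:=k-r_0$. Then $m/k=1+o(1)$ and $sm^2/4\ge\frac15$. Also $F(Tx_k)\ge F(x_k)-\mathcal O(\nu s^2)$. By (12), (17) and (19),
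$$A\,F(Tx_k)\ge\sum_iH_\gamma(\omega_im^2/4)+(2\theta-o(1))\nu. \tag{21}$$
The trial point with coordinates $u_i:=(1-\gamma As_i)_+$ gives
$$A\,e(\gamma A)\le\sum_i\Big(H_\gamma(As_i)+\tfrac12\varepsilon Au_i^2\Big)=\sum_iH_\gamma(\omega_im^2/4)+o(\nu).$$
Here we used $\varepsilon Au_i^2\le\varepsilon/s_i=o(1)$. We also used that multiplying the argument of $H_\gamma$ by $1+o(1)$ changes its value by $o(1)$, because $H_\gamma$ is Lipschitz and is constant beyond $1/\gamma$. This proves (20).

If the first restart in $[k_0,N]$ occurred at $r$, then (20) and the monotonicity of $e$ would give (5), contradicting Proposition 6. This proves item 1.

At $k=N$, every term of the sum in (21) equals $1/(2\gamma)\ge\frac14$. Hence $f(x_N)\ge F(Tx_N)\ge\nu/N^2=R^2/N^2$, which is item 2. ∎

## Appendix D

*Proof of Proposition 9.* We take $n=2$. Further coordinates can be given the quadratic term $\lambda\|\cdot\|^2/2$ and started at zero.

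Fix a $1$-safe rule, an integer $N$, and a transcendental $\lambda\in(0,\frac12)$. For $\sigma>0$, run (2) from $(1,0)$ on
$$f_0(w,\xi):=\tfrac\lambda2w^2+\sigma\xi .$$
Whatever the restart times are, each $x_k$ and $y_k$ has the form $(P(\lambda),\sigma P'(0))$, where $P$ is a polynomial with rational coefficients and $P(0)=1$. The first coordinate determines $P$. Hence there is a smooth, compactly supported function $p$, independent of $\sigma$, such that $\xi=\sigma p(w)$ at the finitely many points that can occur for $k\le N$.

Let $\chi$ be smooth and compactly supported, with $\chi(\xi)=\xi$ near zero. Define
$$f_\sigma(w,\xi):=f_0(w,\xi)+\tfrac\lambda2\big(\xi^2-2\sigma p(w)\chi(\xi)+\sigma^2p(w)^2\big).$$
Its Hessian is $\lambda\operatorname{Id}+\mathcal O(\sigma)$ uniformly. For small $\sigma$, it is $1$-smooth and $(\lambda/2)$-strongly convex, and its minimizer is $\mathcal O(\sigma)$. It has the same value and gradient as $f_0$ at all the points above.

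For large $H$, these values and gradients are also those of a function $\tilde f$ equal, up to a constant, to $\frac\lambda2w^2$ plus the envelope of $\sigma|\xi+H|$. Suppose that the rule restarts on $f_\sigma$ at some $r\in[2,N]$. Then it does so on $\tilde f$. Fact 3 and safety give, for $k>r$,
$$\sigma H-\sigma^2\big(c_r+c_{k-r}+\tfrac12\big)\le\frac{2(1+H^2)}{(k+1)^2}.$$
With $H=\sigma(k+1)^2/4$, this becomes
$$\sigma^2\Big(\frac{(2r-3)k}{8}+\mathcal O_r(1)\Big)\le\frac2{(k+1)^2},$$
which is false for large $k$.

Thus, up to time $N$, the first coordinates on $f_\sigma$ follow one of two fixed sequences, according to whether the rule restarts at $k=1$. Suppose that the rule is accelerating. Letting $\sigma\to0$ and then $N\to\infty$, we find that one of these sequences satisfies
$$|w_k|\le Me^{-ck\sqrt{\lambda/2}}\qquad\text{for all }k. \tag{22}$$
Its terms are nonzero because $\lambda$ is transcendental, and they obey
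$$w_{k+1}=(1-\lambda)\big((1+\beta_k)w_k-\beta_kw_{k-1}\big),\qquad\beta_k\to1 .$$

We use Perron's theorem [15]: if a solution of a linear recurrence with convergent coefficients is not eventually zero, then $\limsup|w_k|^{1/k}$ is the modulus of a root of the limiting characteristic polynomial. Here that polynomial is $\zeta^2-2(1-\lambda)\zeta+(1-\lambda)$, and both roots have modulus $\sqrt{1-\lambda}$. For small $\lambda$ we have $\sqrt{1-\lambda}>e^{-c\sqrt{\lambda/2}}$, which contradicts (22). ∎
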